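# A 1.73 lower bound and a 1.757 tight example for the Bumb–Kern algorithm for fault tolerant facility location

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bumb and Kern proposed an algorithm for the metric fault tolerant facility location problem in which all demand points need the same number $r$ of open facilities. It multiplies the opening costs by a factor $\delta$, runs a primal-dual procedure and improves the result greedily. They state a performance guarantee of 1.85 and leave open whether it is tight. For every $r\ge1$ and every $0<\delta\le\delta_0=0.6915\ldots$ we determine the worst case ratio of this algorithm exactly. At $\delta_0$ it equals $1.7568\ldots$ For their value $\delta=0.7192$ it lies between 1.74 and 1.783. We also show that no fixed $\delta>0$ gives a ratio below 1.73. The same results hold for the corresponding algorithm of Charikar and Guha for the uncapacitated problem, whose known guarantee was 1.853.

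Key words: Approximation algorithms, Facility location, Tight examples

## 1 Introduction

In the metric uncapacitated facility location problem (UFLP) one opens a set of facilities and connects every demand point to one of them, so as to minimize the sum of the opening costs and the connection distances. If service has to survive failures, each demand point must be connected to several distinct facilities. This gives the fault tolerant facility location problem (TFLP). We consider the case in which all demand points have the same connectivity requirement $r$.

By the *worst case ratio* of an algorithm we mean the supremum, over all instances, of the cost of its solution divided by the optimum. A performance guarantee is *tight* if it equals this ratio.

Jain and Vazirani [8] gave a primal-dual 3-approximation algorithm for the UFLP, together with a tight example. Charikar and Guha [2] ran it with opening costs scaled by a factor $\delta$ and then applied the greedy improvement of Guha and Khuller [4]. They obtained the guarantee $\max\{1+\ln(3\delta),\,1+\frac{2}{3\delta}\}$, which is 1.853 for $\delta\approx0.782$. Other algorithms later reached 1.61 [7] and 1.52 [9]. Recently Hajiaghayi, Mahdian and Mirrokni [6], building on [10], attained the hardness threshold $1.463\ldots$ of [4].

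Greedy improvement was carried over to the TFLP by Guha, Meyerson and Munagala [5]. For equal requirements, Swamy and Shmoys [12] obtained the guarantee 1.52, and Rybicki and Byrka [11] proved a conditional hardness bound of 1.278 for every $r>1$. Bumb and Kern [1] extended the algorithm of Charikar and Guha to equal requirements, with $\delta=0.7192$ and a stated guarantee of 1.85. They report that they could not find a tight example. We know of no later work that sharpens the analysis of either algorithm or gives a matching example.

In this paper we determine, to within 0.027, how good these two algorithms can be made by fixing $\delta$. Let $\rho(\delta)\in(1,3)$ be the solution of

$$(1+\delta)\rho=2+\ln\frac{2}{\rho-1}. \tag{1}$$

For every $r\ge1$ we prove the following about the algorithm of Bumb and Kern.

- For $0<\delta\le\delta_0=0.6915\ldots$ the worst case ratio is exactly $\max\{1/\delta,\rho(\delta)\}$. At $\delta_0$ this is $1.7568\ldots$
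- For $\delta=0.7192$ the ratio lies between 1.74 and 1.783. So the example sought in [1] does not exist.
- For every fixed $\delta>0$ the ratio is at least 1.73.

The three statements also hold for the algorithm of Charikar and Guha. They concern these algorithms and not the approximability of the problems.

Our upper bound treats the facilities of an optimal solution one at a time, as in the dual fitting analyses of [7] and [9]. Our examples start from two familiar ones, the tight example of [8] and the standard bad example for the greedy set cover algorithm [3]. The new ingredient in both is the interaction between demand points that pay for an open facility and nearby demand points that do not.

## 2 The problem and the algorithm

An instance consists of a set $F$ of facilities with opening costs $f_i>0$, a set $D$ of demand points, and a requirement $r\le|F|$. The service costs $c_{ij}$ are distances in a metric space, in which several facilities or demand points may share a location. We write $x^+=\max\{x,0\}$.

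Let $S\subseteq F$ with $|S|\ge r$. Denote by $C_j(S)$ the sum of the $r$ smallest distances from $j$ to $S$, and by $m_j(S)$ the largest of these $r$ distances. Put $C(S)=\sum_jC_j(S)$ and $f(S)=\sum_{i\in S}f_i$. The minimum of $f(S)+C(S)$ is denoted by $C_{OPT}$. Opening a further facility $i\notin S$ lowers the service cost by its *saving*

$$\sigma_i(S)=\sum_{j\in D}(m_j(S)-c_{ij})^+ .$$

We recall the two phases of the algorithm of [1].

**The primal-dual phase**

Every demand point $j$ has a value $v_j$, which starts at 0 and equals the current time until $j$ is saturated. The following terms are used.

- $j$ *reaches* $i$ if $c_{ij}\le v_j$. Its *contribution* to $i$ is $t_{ij}=(v_j-c_{ij})^+$.
- A closed facility $i$ is *fully paid* if $\sum_jt_{ij}=\delta f_i$.
- A closed facility is *blocked* if some demand point contributes a positive amount both to it and to $r$ open facilities.
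- $j$ is *full* if it reaches $r$ open facilities.
- $j$ becomes *saturated* as soon as it reaches a facility that is also reached by a full demand point, possibly $j$ itself.

Fully paid facilities that are not blocked are opened. If there are several, they are treated one at a time. The phase ends when all demand points are saturated. From then on $v_j$ and $t_{ij}$ denote the final values, and $S_0$ denotes the set of open facilities.

**The greedy phase**

While some closed facility has $\sigma_i(S)>f_i$, where $S$ is the current open set, a facility with the largest ratio $\sigma_i(S)/f_i$ is opened.

We denote the worst case ratio of the whole algorithm by $R_r(\delta)$. All our bounds hold however ties are broken.

**Lemma 1** *The primal-dual phase has the following properties.*

*(i) $\sum_jt_{ij}\le\delta f_i$ for $i\notin S_0$.*

*(ii) $\sum_jt_{ij}\ge\delta f_i$ for $i\in S_0$.*

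*(iii) For every $j$, at most $r$ facilities $i\in S_0$ have $c_{ij}<v_j$.*

*(iv) For every $j$, at least $r$ facilities $i\in S_0$ have $c_{ij}\le3v_j$.*

*(v) $v_k-c_{ik}\le v_j+c_{ij}$ for all $i\in F$ and $j,k\in D$.*

Proof. (i) A fully paid facility that stays closed is blocked, so a full point reaches it. From then on every point that reaches it is saturated, and the contributions no longer grow.

(ii) Only fully paid facilities are opened.

(iii) Suppose that an $(r+1)$-th such facility is opened. If this happens before time $v_j$, then $j$ is full before time $v_j$, which is impossible. Otherwise $j$ blocks the facility.

(iv) At time $v_j$, the point $j$ shares a reached facility with a full point $k$, and $v_k\le v_j$. The $r$ open facilities reached by $k$ are within $v_j+2v_k$ of $j$.

(v) By time $v_j+c_{ij}+c_{ik}$, the point $k$ is either saturated or reaches the facility through which $j$ was saturated. In both cases it has stopped. ■

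**Remark 1** *By the algorithm of Charikar and Guha we mean the following variant for $r=1$. A demand point stops when it reaches a fully paid facility. Afterwards the fully paid facilities are examined in the order in which they were paid. Each is opened unless it shares a positive contributor with a facility opened before [8]. The greedy phase follows. Properties (i)–(iv) are proved in [8], and (v) follows as above. Section 3 uses only these five properties of the first phase.*

The *price* of a facility opened in the greedy phase is the value of $f_i/\sigma_i(S)$ when it is opened. For $0<s\le1$, let $S_s$ consist of $S_0$ and the facilities of price at most $s$. Thus $S_1$ is the final solution. The next lemma is the usual analysis of greedy improvement [2, 9], written as an integral.

**Lemma 2** *For $0<s\le1$ and $i\notin S_s$ we have $\sigma_i(S_s)\le f_i/s$. Moreover,*

$$f(S_1)+C(S_1)=f(S_0)+\int_0^1C(S_s)\,ds .$$

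Proof. Savings never increase, so prices never decrease, and $S_s$ is the current set at some moment. At that moment either the phase has ended or the best available price exceeds $s$. This gives the first claim.

A facility opened with saving $\sigma$ and price $s'$ contributes $\sigma$ to $C(S_s)-C(S_1)$ exactly when $s<s'$. Its contribution to the integral is therefore $s'\sigma$, which is its opening cost. ■

## 3 An upper bound

A demand point can be expensive in two ways. It may pay much for a facility next to it, or it may travel a distance close to $3v_j$. The idea of this section is that these two kinds cannot both lie close to the same optimal facility, since the second could then use the facilities of the first.

Fix $0<\delta\le1$ and numbers $\rho,\kappa,\beta$ with

$$0<\kappa\le\min\Big\{1,\frac{\rho-1}{2}\Big\},\qquad 0\le\beta\le\min\Big\{\rho-\frac1\delta,\ \frac1\delta-1,\ \frac1\delta-3\kappa\Big\}, \tag{2}$$

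$$1-\beta\delta+\ln\frac1\kappa\le\rho . \tag{3}$$

We will show that $R_r(\delta)\le\rho$. First we need some notation.

Let $O$ be the set of facilities opened by an optimal solution, and $O_j$ the set of $r$ facilities that serve $j$ in it. Put

$$D_i=\{j: i\in O_j\},\qquad B_j=O_j\cap S_0,\qquad b_j=\sum_{i\in B_j}c_{ij},\qquad a_j=r-|B_j| .$$

Further let $P_j=\{u\in S_0\setminus O: c_{uj}<v_j\}$ and $n_j=\min\{a_j,|P_j|\}$.

For each $j$ we list $a_j$ distinct facilities of $S_0\setminus O_j$, called the *substitutes* of $j$. The first $n_j$ are members of $P_j$ and are called *direct*. The others are called *indirect*. Each indirect substitute is a facility of $S_0\setminus O_j$ nearest to $j$ among those not yet listed. By Lemma 1(iv) the list exists, and all indirect substitutes are within $3v_j$ of $j$.

The lists have different lengths, so we stretch each of them over the interval $(0,1]$. If $a_j\ge1$, let $\theta_j=n_j/a_j$, and let $\ell_j(x)$ be the distance from $j$ to its substitute number $\lceil xa_j\rceil$. This substitute is direct exactly when $x\le\theta_j$.

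Let $i\in O\setminus S_0$ and $j\in D_i$, so that $a_j\ge1$. Put $g_{ij}(s)=(m_j(S_s)-c_{ij})^+$ if $i\notin S_s$, and $g_{ij}(s)=0$ otherwise. By Lemma 2,

$$\sum_{j\in D_i}g_{ij}(s)\le f_i/s . \tag{4}$$

Define the *charge*

$$Q_{ij}(x)=\begin{cases}\ell_j(x)+\dfrac{v_j-\ell_j(x)}{\delta}, & \text{if } x\le\theta_j,\\[2mm] c_{ij}+\displaystyle\int_0^1\min\{(\ell_j(x)-c_{ij})^+,\,g_{ij}(s)\}\,ds, & \text{if } x>\theta_j .\end{cases}$$

**Lemma 3** *The cost of the final solution satisfies*

$$f(S_1)+C(S_1)\le f(O\cap S_0)+\frac1\delta\sum_{j\in D}b_j+\sum_{i\in O\setminus S_0}\ \sum_{j\in D_i}\int_0^1Q_{ij}(x)\,dx .$$

Proof. By Lemma 1(ii), $f(S_0\setminus O)\le\frac1\delta\sum_j\sum_{u\in P_j}t_{uj}$. In view of Lemma 2 it suffices to prove, for each $j$,

$$\frac1\delta\sum_{u\in P_j}t_{uj}+\int_0^1C_j(S_s)\,ds\le\frac{b_j}{\delta}+\sum_{i\in O_j\setminus S_0}\int_0^1Q_{ij}(x)\,dx . \tag{5}$$

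There are $(|P_j|-a_j)^+$ members of $P_j$ that are not substitutes. By Lemma 1(iii), at least as many facilities $i\in B_j$ have $c_{ij}\ge v_j$. Replace that many of them in $B_j$ by these members of $P_j$, and call the resulting set $B_j'$. If $u$ replaces $i$, then $c_{uj}+t_{uj}/\delta\le v_j/\delta\le c_{ij}/\delta$. Hence

$$\sum_{u\in B'_j}c_{uj}+\frac1\delta\sum_{u\in B_j'\cap P_j}t_{uj}\le\frac{b_j}\delta . \tag{6}$$

Take a bijection $\pi$ from $O_j\setminus S_0$ to the substitutes of $j$, and fix $s$. Consider $B_j'$ together with the substitutes, where an indirect substitute $\pi(i)$ is replaced by $i$ if $i\in S_s$. These are $r$ distinct facilities of $S_s$. The sum of their distances to $j$ is at least $C_j(S_s)$, and this remains true if distances above $m_j(S_s)$ are lowered to $m_j(S_s)$. Therefore

$$C_j(S_s)\le\sum_{u\in B_j'}c_{uj}+\sum_{u\text{ direct}}c_{uj}+\sum_{i:\ \pi(i)\text{ indirect}}\Big(c_{ij}+\min\{(c_{\pi(i)j}-c_{ij})^+,g_{ij}(s)\}\Big).$$

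Integrate over $s$, add $\frac1\delta\sum_{u\in P_j}t_{uj}$, and apply (6). Averaging over all bijections $\pi$ gives (5). ■

For $i\in O\setminus S_0$ let

$$G_i(x)=\max\{(\ell_k(x)-c_{ik})^+ : k\in D_i,\ x>\theta_k\},$$

where the maximum of the empty set is 0. The next lemma bounds these detours by the direct substitutes of any point of $D_i$.

**Lemma 4** *For $i\in O\setminus S_0$ and $j\in D_i$,*

$$\int_0^{\theta_j}\big(G_i(x)-c_{ij}-\ell_j(x)\big)\,dx\le\frac{b_j}{a_j}.$$

Proof. Fix $\tau\ge0$. Let $N_1(\tau)$ be the number of direct substitutes of $j$ at distance more than $\tau$ from $j$. Let $N_2(\tau)$ be the corresponding number for $B_j$. We claim that

$$G_i(x)\le c_{ij}+\tau\qquad\text{whenever}\quad 0<xa_j\le n_j-N_1-N_2 . \tag{7}$$

Let $k\in D_i$ with $x>\theta_k$. The direct substitutes of $j$ lie outside $O$, and at most $|B_k|=r-a_k$ members of $B_j$ lie in $O_k$. So $S_0\setminus O_k$ contains at least

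$$M=n_j-N_1+(a_k-a_j-N_2)^+$$

facilities within distance $\tau$ of $j$. They are within distance $c_{ik}+c_{ij}+\tau$ of $k$. Since $x\le1$,

$$xa_k\le xa_j+(a_k-a_j)^+\le n_j-N_1-N_2+(a_k-a_j)^+\le M .$$

Thus $\lceil xa_k\rceil\le M$, and one of these facilities was still available when substitute number $\lceil xa_k\rceil$ of $k$ was chosen. Hence $\ell_k(x)\le c_{ik}+c_{ij}+\tau$, which proves (7).

By (7), the set of $x\in(0,\theta_j]$ with $G_i(x)-c_{ij}>\tau$ has measure at most $(N_1(\tau)+N_2(\tau))/a_j$. Integration over $\tau$ yields

$$\int_0^{\theta_j}(G_i(x)-c_{ij})^+dx\le\frac1{a_j}\Big(\sum_{u\text{ direct}}c_{uj}+b_j\Big)=\int_0^{\theta_j}\ell_j(x)\,dx+\frac{b_j}{a_j}.\qquad■$$

**Lemma 5** *For $i\in O\setminus S_0$ and $0<x\le1$,*

$$\sum_{j\in D_i}Q_{ij}(x)\le\rho f_i+\rho\sum_{j\in D_i}c_{ij}+\beta\sum_{j\in D_i:\ x\le\theta_j}\big(G_i(x)-c_{ij}-\ell_j(x)\big).$$

Proof. Write $G=G_i(x)$, $\ell_j=\ell_j(x)$ and $E=\max_{j\in D_i}t_{ij}$. Let $\gamma=1$ if $G\ge E$, and $\gamma=G/E$ otherwise. Then $\gamma t_{ij}\le G$ for all $j\in D_i$. Put

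$$\mu=\frac1\delta-\beta\gamma,\qquad s_0=\min\{1,\kappa/\gamma\},$$

with $s_0=1$ if $\gamma=0$. By (2), $\mu\ge3\kappa$.

Suppose that $x\le\theta_j$. From $v_j\le c_{ij}+t_{ij}$ and (2) we get

$$\begin{aligned}Q_{ij}(x)&\le\frac{c_{ij}+t_{ij}}\delta-\Big(\frac1\delta-1\Big)\ell_j\le(\rho-\beta)c_{ij}+(\mu+\beta\gamma)t_{ij}-\beta\ell_j\\&\le\rho c_{ij}+\mu t_{ij}+\beta(G-c_{ij}-\ell_j).\end{aligned} \tag{8}$$

Suppose now that $x>\theta_j$. If $\gamma=1$, then $s_0=\kappa$ and

$$\ell_j-c_{ij}\le3v_j-c_{ij}\le2c_{ij}+3t_{ij}.$$

If $\gamma<1$, then Lemma 1(v) gives

$$s_0(\ell_j-c_{ij})^+\le s_0\gamma E\le\kappa(v_j+c_{ij})\le\kappa(2c_{ij}+t_{ij}).$$

In both cases $s_0(\ell_j-c_{ij})^+\le(\rho-1)c_{ij}+\mu t_{ij}$. Splitting the integral in $Q_{ij}(x)$ at $s_0$, we obtain

$$Q_{ij}(x)\le\rho c_{ij}+\mu t_{ij}+\int_{s_0}^1g_{ij}(s)\,ds. \tag{9}$$

Sum (8) and (9) over $D_i$. By Lemma 1(i) and (4), the terms containing $t_{ij}$ or $g_{ij}$ add up to at most

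$$\Big(\mu\delta+\ln\frac1{s_0}\Big)f_i .$$

If $\gamma\le\kappa$, the coefficient of $f_i$ is at most $1\le\rho$. Otherwise it equals $1-\beta\delta\gamma+\ln(\gamma/\kappa)$. This is increasing in $\gamma\in(0,1]$ because $\beta\delta\le1$. Hence it is at most $\rho$ by (3). ■

Integrate Lemma 5 over $x$, apply Lemma 4, and substitute the result in Lemma 3. Every $j$ belongs to exactly $a_j$ of the sets $D_i$ with $i\in O\setminus S_0$. So

$$f(S_1)+C(S_1)\le f(O\cap S_0)+\Big(\frac1\delta+\beta\Big)\sum_{j}b_j+\rho\sum_{i\in O\setminus S_0}\Big(f_i+\sum_{j\in D_i}c_{ij}\Big)\le\rho\,C_{OPT}.$$

Together with Remark 1 this gives

**Theorem 1** *Let $0<\delta\le1$ and let $\rho,\kappa,\beta$ satisfy (2) and (3). Then $R_r(\delta)\le\rho$ for every $r\ge1$. The same bound holds for the algorithm of Charikar and Guha.*

**Remark 2** *For $\delta=0.7192$ take $\rho=1.783$, $\kappa=0.3915$ and $\beta=1/\delta-3\kappa=0.2159\ldots$ Then (2) holds and the left side of (3) is $1.7824\ldots$ Hence $R_r(0.7192)\le1.783$.*

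*This also repairs a slip in [1]. The bound in Lemma 6 of that paper contains the term $1+1/\delta$, and even the term $1+2/(3\delta)$ of [2] exceeds 1.92 at this $\delta$. The guarantee 1.85 stated in [1] is nevertheless true.*

## 4 Lower bounds

We describe our examples by small weighted instances, which we call cores. Lemma 6 turns a core into an instance with unit demands and any prescribed $r$.

A *core* is a tree with nonnegative edge lengths, together with a number $L>0$. Its vertices are *sites* with positive opening costs and demand points with positive demands $w_j$. Service costs, savings and contributions are multiplied by the demands. One site $o$ is the *centre*. There may be one special demand point $z$, which comes with a site $i_z\ne o$. All other demand points are called *anchored*.

We impose four conditions, in which everything about $z$ is omitted if $z$ is absent.

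**(C1)** The anchored points are at positive distance from each other, and at distance at least $L$ from every site other than $o$.

**(C2)** The number $T=c_{i_zz}+\delta f_{i_z}/w_z$ exceeds $L$. All sites other than $o$ and $i_z$ are farther than $T$ from $z$. Every anchored $j$ satisfies $c_{zj}+L>T$ and $c_{i_zj}\ge3L$.

**(C3)** $\displaystyle\sum_{j\text{ anchored}}w_j(L-c_{oj})^++w_z(T-c_{oz})^+<\delta f_o$.

**(C4)** Run the greedy phase on the core with $r=1$, starting with $i_z$ open and every anchored point served from outside at distance $3L$. In each step the best site is unique. At the end every closed site has a saving strictly below its cost.

Let $A$ be the total cost at the end of the run in (C4), including $f_{i_z}$. Let $A^*$ be the cost of opening $o$ and serving all demand points from it.

**Lemma 6** *If a core satisfies (C1)–(C4), then $R_r(\delta)\ge A/A^*$ for every $r\ge1$. The same bound holds for the algorithm of Charikar and Guha.*

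Proof. Let $K=3L\sum_{j\text{ anchored}}w_j$ and let $\eta>0$ be small. Take $N$ disjoint copies of the core and add the following.

- One demand point $j_0$ with demand $H=\delta K/\eta$.
- One site $q$ of cost $K$, joined to $j_0$ by an edge of length $L$.
- For every anchored point $j$ of every copy, a site $p_j$ of cost $K+2w_j\eta/\delta$, joined to $j$ and to $j_0$ by edges of length $L$.

Use the shortest path metric. Place $r$ facilities at every site, each with the cost of the site.

A path that leaves a copy and enters a copy again has length at least $4L$. By (C2), everything outside the copy of a point $z$ is farther than $T$ from $z$. So the new edges do not change any distance within a copy that matters below.

*The primal-dual phase.* Let $\eta$ be small enough. Then (C1)–(C3) show that no site of a copy other than $i_z$ is fully paid as long as the anchored points have values at most $L+2\eta$ and the points $z$ have values at most $T$. The site $i_z$ is fully paid when $v_z=T>L+2\eta$.

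At time $L+\eta$ the point $j_0$ has paid for the $r$ facilities at $q$. They are opened and $j_0$ becomes full. Each anchored point $j$ reaches $p_j$, which $j_0$ also reaches, so $j$ is saturated. The facilities at $p_j$ have received only $\delta K+w_j\eta$ and stay closed.

Before time $T$ the only full point is $j_0$, and it shares no reached facility with any point $z$. So the points $z$ continue until time $T$, when the facilities at the sites $i_z$ are opened. Thus $S_0$ consists of the facilities at $q$ and at the sites $i_z$. All $r$ connections of an anchored point have length $3L$.

In the variant of Remark 1, an anchored point $j$ continues until time $L+2\eta$, when $p_j$ becomes fully paid. The site $p_j$ shares the contributor $j_0$ with $q$, which was paid earlier. So $p_j$ is not opened, and $S_0$ is the same.

*The greedy phase.* No closed facility helps $j_0$. A facility at $p_j$ helps only anchored points of the copy of $j$, and saves at most $K$. Hence it is never opened. A facility of one copy does not help another copy, so the copies evolve independently.

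Suppose that at each site either all or none of the facilities are open. Then the $r$ connections of any demand point have equal length. Opening fewer than $r$ facilities at a new site changes no value $m_j$, and hence no saving. By (C4), the best site of a copy therefore stays the best until all its facilities are open. So each copy follows the run in (C4), with $r$ facilities per site.

The algorithm pays $r(NA+K+HL)$, whereas $C_{OPT}\le r(NA^*+K+HL)$. The quotient tends to $A/A^*$ as $N\to\infty$.

It remains to remove the demands. All conditions that involve them are strict inequalities. So we may take them rational, changing $A/A^*$ arbitrarily little, and choose $\eta$ so that $H$ is rational. Multiply all demands and opening costs by a common denominator. Then replace a point of demand $w$ by $w$ points at the same location. ■

**Example 1** Choose $\Lambda>1$ and $0\le U\le\frac13$ with $U<\delta$. Put

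$$W=\frac{\Lambda-U}2,\qquad d=\frac{\Lambda-3U}{\Lambda-U},\qquad w=\frac{\delta-U}{1+d}.$$

Then $0<d\le1$, $W(1-d)=U$ and $W(3-d)=\Lambda$. Choose also $y$ with $\frac{3-d}2\le y\le3-d$, a small $\varepsilon>0$ and a large integer $n$.

Let $\Delta=2dW/n$ and $\lambda_k=\Lambda-k\Delta$. Since $\lambda_n=3U\le1$, there is a smallest index $m\le n$ with $\lambda_m\le1$. The core has $L=1$ and consists of the following.

- The centre $o$, of cost $1+\varepsilon$.
- Anchored points $j_1,\dots,j_n$ of demand $W/n$, each joined to $o$ by an edge of length $d$.
- For $k=1,\dots,m$, a site $h_k$ of cost $\Delta/\lambda_{k-1}$, joined to $j_k$ by an edge of length $3-2d$.
- The point $z$, of demand $w$, joined to $o$ by an edge of length $y$.
- The site $i_z$, of cost $w(2y+2d-2-\varepsilon)/\delta$, joined to $z$ by an edge of length $3-d-y$.

**Lemma 7** *For all parameters as in Example 1 and all $r\ge1$,*

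$$R_r(\delta)\ge\frac{Wd+1+\ln\Lambda+w(3-d-y)+2w(y+d-1)/\delta}{Wd+1+wy}. \tag{10}$$

*The same bound holds for the algorithm of Charikar and Guha.*

Proof. (C1) holds because $d>0$, $3-2d\ge1$ and $c_{i_zj_k}=3$. We have $T=y+1+d-\varepsilon$. Since $c_{h_kz}=y+3-d>T$ and $c_{zj_k}+1=y+d+1>T$, (C2) holds. The left side of (C3) is $U+w(1+d-\varepsilon)<\delta$.

For (C4), suppose that exactly $h_1,\dots,h_{k-1}$ have been added. The point $z$ gains nothing from any closed site, because $3-d-y\le y$. A closed site $h_l$ is at distance 3 from all anchored points except $j_l$. So it saves $\Delta$ and has ratio $\lambda_{l-1}$. The centre saves

$$W(3-d)-(k-1)\Delta=\lambda_{k-1},$$

and has ratio $\lambda_{k-1}/(1+\varepsilon)$. If $k\le m$, then $h_k$ is the unique best site, and its ratio exceeds 1. After $m$ steps only $o$ is closed, and its saving is $\lambda_m<1+\varepsilon$. This proves (C4).

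The anchored points end with service cost $Wd+\lambda_m$. Hence

$$A=Wd+\lambda_m+\sum_{k=1}^m\frac{\Delta}{\lambda_{k-1}}+w(3-d-y)+f_{i_z},\qquad A^*=1+\varepsilon+Wd+wy .$$

As $n\to\infty$, $\lambda_m$ tends to 1 and the sum tends to $\ln\Lambda$. Apply Lemma 6 and let $\varepsilon\to0$. ■

**Tight example**

Let $\rho=\rho(\delta)$. In Example 1 take $U=0$, $\Lambda=2/(\rho-1)$ and $y=2$. Then $d=1$, $W=1/(\rho-1)$ and $w=\delta/2$. By (1), the right side of (10) is

$$\frac{W+3+\ln\Lambda}{W+1+\delta}=\frac{\rho W+\rho(1+\delta)}{W+1+\delta}=\rho .$$

So $R_r(\delta)\ge\rho(\delta)$ for all $\delta>0$. In particular $R_r(0.7192)\ge1.7409\ldots$

We also have $R_r(\delta)\ge1/\delta$. Take one demand point, $r$ facilities of cost $(1-\varepsilon)/\delta$ at distance 0, and $r$ facilities of cost $\varepsilon$ at distance 1. The algorithm opens the first group, while the second gives a solution of cost $r(1+\varepsilon)$.

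We now show that one of these two bounds is exact when $\delta$ is not too large. For $\rho>1$ let

$$\varphi(\rho)=\rho+\frac{4\rho}{5\rho-3}-2-\ln\frac2{\rho-1}.$$

Its derivative is $1+\frac1{\rho-1}-\frac{12}{(5\rho-3)^2}$. The subtracted term is always below 3, and it is below 1 for $\rho\ge1.3$. So $\varphi$ is increasing. Its root is $\rho_0=1.7568\ldots$ Put

$$\delta_0=\frac4{5\rho_0-3}=0.6915\ldots$$

Then $\rho(\delta_0)=\rho_0$. Let $0<\delta\le\delta_0$. Since $\rho(\delta)$ is decreasing in $\delta$, we have $\rho(\delta)\ge\rho_0$.

Suppose first that $\rho(\delta)\ge1/\delta$. Take $\rho=\rho(\delta)$, $\kappa=(\rho-1)/2$ and $\beta=\rho-1/\delta$. By (1), condition (3) holds with equality. Again by (1),

$$0\le\varphi(\rho)=\rho\Big(\frac4{5\rho-3}-\delta\Big),$$

which is equivalent to $\beta\le1/\delta-3\kappa$. As $\frac13<\kappa<1$, all of (2) follows.

Suppose next that $\rho(\delta)<1/\delta$. Take $\rho=1/\delta$, $\beta=0$ and $\kappa=\min\{1,(\rho-1)/2\}$. Then $3\kappa\le\rho$, so (2) holds. If $\kappa=1$, then (3) is trivial. Otherwise $\rho>\rho(\delta)$ gives $\rho+1=(1+\delta)\rho>2+\ln(1/\kappa)$, which implies (3).

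In both cases Theorem 1 applies, and we arrive at

**Theorem 2** *For every $r\ge1$ and every $0<\delta\le\delta_0$,*

$$R_r(\delta)=\max\{1/\delta,\ \rho(\delta)\}.$$

*In particular $R_r(\delta_0)=1.7568\ldots$ Moreover, $1.74<R_r(0.7192)\le1.783$. The same statements hold for the algorithm of Charikar and Guha.*

**Arbitrary scaling factors**

With $y=(3-d)/2$, the bound (10) becomes

$$R_r(\delta)\ge1+\frac{1+\ln\Lambda-U/\delta}{1+\frac{\Lambda-3U}2+\frac{(\delta-U)\Lambda}{2(\Lambda-2U)}} . \tag{11}$$

For $0<\delta\le0.76$ take $U=0$ and $\Lambda=e$. This gives

$$R_r(\delta)\ge1+\frac4{2+e+\delta}>1.73 .$$

For $0.76\le\delta\le0.93$ take $U=\frac13$ and $\Lambda=2.95$. The right side of (11) exceeds 1.73 if and only if

$$1+\ln2.95-\frac1{3\delta}-0.73\Big(1.975+\frac{177}{274}\Big(\delta-\frac13\Big)\Big)>0 .$$

The left side is concave in $\delta$, so it suffices to check the endpoints. At $\delta=0.76$ it equals $1.64320\ldots-1.64295\ldots$, and at $\delta=0.93$ it equals $1.72338\ldots-1.72311\ldots$ Both values are positive.

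The remaining values of $\delta$ are covered by a core with a single demand point.

**Example 2** Let $\delta\ge0.93$ and $L=0.93$. There is one anchored point, of demand 1, and no point $z$. The anchored point is joined directly to four sites. The table gives their distances and costs, and their ratios $\sigma_i/f_i$ (rounded) during the greedy phase.

| | $h_1$ | $h_2$ | $h_3$ | $o$ |
|---|---|---|---|---|
| distance | 2.55 | 2.05 | 1 | 0 |
| opening cost | 0.053 | 0.165 | 0.512 | $1+\varepsilon$ |
| ratio at service cost 2.79 | 4.528 | 4.485 | 3.496 | $<2.79$ |
| ratio at service cost 2.55 | open | 3.030 | 3.027 | $<2.55$ |
| ratio at service cost 2.05 | open | open | 2.051 | $<2.05$ |
| ratio at service cost 1 | open | open | open | $<1$ |

(C1) is clear, (C2) is void, and (C3) reads $0.93<\delta(1+\varepsilon)$. The table verifies (C4): the sites $h_1,h_2,h_3$ are opened in this order. Hence $A=0.053+0.165+0.512+1=1.73$ and $A^*=1+\varepsilon$.

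Apply Lemma 6 and let $\varepsilon\to0$. The three ranges of $\delta$ together yield

**Theorem 3** *For every $r\ge1$ and every fixed $\delta>0$ we have $R_r(\delta)\ge1.73$. The same bound holds for the algorithm of Charikar and Guha.*

## 5 Discussion

We have found the exact worst case ratio of the algorithms of Bumb and Kern and of Charikar and Guha for all scaling factors up to $\delta_0$. In this range it does not depend on $r$. For every $r$, the best ratio obtainable with a fixed scaling factor satisfies

$$1.73\le\inf_{\delta>0}R_r(\delta)\le1.7568\ldots$$

So the guarantee 1.85 can be lowered by about 0.1 through the choice of $\delta$ alone, but no fixed choice comes close to the 1.52 of [12].

Two questions remain open. The first is the exact ratio for $\delta>\delta_0$. In particular, at the value $\delta\approx0.782$ that minimizes the bound of [2], Theorem 1 does not improve on 1.853. Our proof does not use the fact that a facility opened late in the greedy phase was passed over in all earlier steps, and this fact may give a better bound.

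The second question arises because our examples depend on $\delta$. Theorem 3 does not cover an algorithm that tries many scaling factors on the same instance and keeps the best solution. We do not know its worst case ratio.
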